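# Convergence Rates of Learned Orthonormal Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthonormal basis can be fitted to data by rotating the Fourier basis along a flow with a low-rank skew-adjoint generator. Rank-2 flows are dense in the Hilbert–Schmidt orthogonal group, which suggests that they can match principal component analysis (PCA). We ask how fast expansions in such a basis can converge, and find that density hides polynomial gaps. For an arbitrary dataset, we show that the full group attains a weighted decay rate exactly when a series of ridge leverage scores converges. For piecewise Sobolev data in any dimension, we characterize the attainable rates by an integral test, both for the group and for rank-2 flows. On Matérn-3/2 images, the critical error rates are $N^{-1/4}$ for Fourier, $N^{-1/2}$ for rank-2 flows, $N^{-5/8}$ for the group, and $N^{-3/4}$ for PCA. For analytic signals with a jump, a second integral test places both classes just short of root-exponential convergence. Finally, we determine up to constants the best error for any rank or path length. For images, a total rank of $o(\sqrt N)$ suffices to come within a constant of $N$-term PCA.

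## 1 Introduction

A basis is useful when short expansions in it are accurate. Fourier series converge quickly on smooth periodic signals, but a single edge, even the border of an image, slows them to a fixed algebraic rate. Principal components adapt to the edge and converge as fast as any basis can.

Kamkari, Nabizadeh, and Solomon [12] propose to travel from the first basis to the second. They rotate Fourier by an ordinary differential equation whose generator is a low-rank neural field, and prove that rank-2 generators reach a dense subset of the group $\mathcal{SO}(HS)$. Their trained bases outperform Fourier on images and on signals with a jump. Because these bases are infinite, each has an asymptotic rate of convergence, and we ask:

> *Which convergence rates can be reached by rotating the Fourier basis?*

Density does not settle this. It lets us approximate any finite number of principal components, whereas a rate is a demand on one rotation at every truncation. Table 1 shows that the answers differ for rank-2 flows, for their closure, and for unrestricted bases.

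| Bases | Piecewise $s$-smooth, $d\ge2$: exponent $\sigma$ in $N^{-\sigma/d}$ | Case $d=2$, $s=\frac32$ | Analytic with a jump, $d=1$ |
|---|---|---|---|
| Fourier | $\frac12$ | $N^{-1/4}$ | $N^{-1/2}$ |
| Rank-2 flows | $\min(s,\frac12+\frac{s}{2d-1})$ | $N^{-1/2}$ | $e^{-\sqrt N/\log^bN}$ iff $b>1$ |
| $\mathcal{SO}(HS)$ | $\min(s,\frac12+\frac sd)$ | $N^{-5/8}$ | $e^{-\sqrt N/\log^bN}$ iff $b>\frac12$ |
| PCA | $s$ | $N^{-3/4}$ | $e^{-cN}$ |

**Table 1: Root-mean-square error with $N$ basis functions.** The algebraic exponents in the middle two rows are suprema. Theorem 2 decides the endpoints.

Our contributions are: (i) an exact criterion, for every dataset and reference basis, for the weighted rates attainable in $\mathcal{SO}(HS)$; (ii) a characterization of all attainable rates on data with edges, which separates rank-2 flows from their closure; (iii) a sharp limit on how much of the Gibbs error a rotation can remove; and (iv) matching upper and lower bounds for a finite rank or path length.

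## 2 Related Work

**Bases near a reference.** The density theorem of [12] is qualitative, and we know of no earlier convergence rates for these bases. Bases that are quadratically close to an orthonormal one go back to Bari and Krein [9, Ch. VI]. Work on *restricted diagonalization* [5, 6, 14] asks when an operator is diagonalized exactly by a unitary that differs from the identity by an element of a given ideal. We measure what remains achievable when exact diagonalization fails. Our orthogonalization step is a version of the triangular factorization of Gohberg and Krein [10].

**The Gibbs phenomenon.** Accelerating a Fourier series by subtracting its jumps is an idea of Krylov and Lanczos, developed by Eckhoff [8]. Stable reconstruction of an analytic function from $N$ Fourier coefficients can converge like $e^{-c\sqrt N}$ [1, 11], and Adcock, Hansen, and Shadrin [2] show that the square root cannot be improved. Their theorem does not apply here, since a learned projection sees the whole function. We borrow the endpoint expansion and Markov's inequality from this literature. In our setting $e^{-c\sqrt N}$ is unattainable, and we determine exactly how close one can get.

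**Leverage scores and Hankel operators.** Ridge leverage scores were introduced for sampling in kernel regression [3], and their variational description appears in [4]. Our lower bounds use dyadic blocks of a Hankel operator, a standard tool for Schatten-class estimates [16].

## 3 Mathematical Preliminaries

**Data and errors.** Let $H$ be a real separable Hilbert space with reference basis $\{\varphi_i\}_{i\ge1}$. The data is a centered random element $X$ with trace-class covariance $C$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For an orthogonal operator $Q$, keeping the first $N$ terms in the basis $\{Q\varphi_i\}$ leaves the mean squared error
$$e_N(Q)^2:=\sum_{i>N}\langle Q\varphi_i,CQ\varphi_i\rangle\ \ge\ \sum_{i>N}\lambda_i. \tag{1}$$
The inequality is the optimality of PCA. We write $\tilde e_N(Q)\le e_N(Q)$ for the error when the $N$ basis functions of largest variance are kept instead. It obeys the same lower bound.

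**Linear operators.** We denote the operator, trace, and Hilbert–Schmidt norms by $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. We set $(u\otimes v)f=\langle v,f\rangle u$, and $P^\perp=I-P$ for a projection $P$. Constants in $\lesssim$ and $\asymp$ may depend on the data model.

**Rotations.** A *rank-$r$ flow* solves
$$\dot Q(t)=K(t)Q(t),\qquad Q(0)=I,\qquad 0\le t\le1,$$
where $K(t)$ is continuous, skew-adjoint, and of rank at most $r$. Its *length* is $\frac12\int_0^1\|K(t)\|_1\,dt$, the total angle turned.

**Definition 1.** Let $\mathcal G_1$ be the set of endpoints of rank-2 flows, and let $\mathcal G_2=\mathcal{SO}(HS)=\{e^K:K^*=-K,\ \|K\|_2<\infty\}$.

Theorem 1 of [12] states that $\mathcal G_1$ is dense in $\mathcal G_2$. The subscripts record that $\|Q-I\|_p<\infty$ on $\mathcal G_p$. Flows of any higher fixed rank also end in $\mathcal G_1$ (Lemma 5).

## 4 Learnable Rates in the Orthogonal Group

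For weights $0=w_0\le w_1\le w_2\le\cdots$, define
$$J_w(Q):=\sum_{i\ge1}w_i\langle Q\varphi_i,CQ\varphi_i\rangle=\sum_{N\ge0}(w_{N+1}-w_N)\,e_N(Q)^2. \tag{2}$$
The PCA objective of [12], with decreasing index prior $\mu_i$, is equivalent to minimizing $J_w$ for the bounded weights $w_i=\mu_1-\mu_i$. Unbounded weights encode rates, since $J_w(Q)<\infty$ forces $e_N(Q)^2=o(1/w_N)$.

**Theorem 1 (Leverage Scores Decide Learnability).** *Let $\tau_i=\langle\varphi_i,\,w_iC(I+w_iC)^{-1}\varphi_i\rangle$ be the ridge leverage score of $\varphi_i$ at regularization $1/w_i$. Then*
$$\inf_{Q\in\mathcal{SO}(HS)}J_w(Q)=\begin{cases}\sum_iw_i\lambda_i<\infty&\text{if }\sum_i\tau_i<\infty,\\[2pt] +\infty&\text{if }\sum_i\tau_i=\infty.\end{cases}$$

*Proof Sketch.* The score $\tau_i$ is the least possible sum of two costs: the squared distance by which $\varphi_i$ moves, and the weighted variance it carries afterwards. This gives necessity. For sufficiency, we move each reference function optimally and then restore orthogonality by a triangular correction, which at most doubles the tail errors. See Appendix A. ∎

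The group therefore either matches the PCA value or misses the rate entirely. The second case can occur even when $\sum w_i\lambda_i$ is finite, as the next section shows.

## 5 Edges: Separating Flows, the Group, and PCA

From now on $H=L^2([0,1]^d)$. As in [12], the reference is the real Fourier basis ordered by the Euclidean norm of the frequency.

**Piecewise smooth data.** Partition the cube, up to a null set, into finitely many Lipschitz domains $\Omega_j$. A single piece is allowed, since the border of the cube is itself an edge for a periodic basis. Fix $s>\frac12$ and put $\nu=s+\frac d2$.

**Definition 2.** The data is *piecewise $s$-smooth* if the range of $C^{1/2}$ is $\mathcal H:=\bigoplus_jH^\nu(\Omega_j)$.

Independent Matérn fields of smoothness $s$ on the pieces are an example [13]. The embedding of $\mathcal H$ in $H$ has singular values $\asymp i^{-\nu/d}$ [18], so the PCA error is $\asymp N^{-s/d}$. Define
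$$\gamma_1=2d-1,\qquad\gamma_2=d,\qquad\sigma_p=\frac12+\frac s{\gamma_p}.$$

**Theorem 2 (Attainable Rates with Edges).** *Let the data be piecewise $s$-smooth, let $p\in\{1,2\}$, and let $\varepsilon_N>0$ be nonincreasing. Some $Q\in\mathcal G_p$ satisfies $e_N(Q)=O(\varepsilon_N)$ if and only if*
$$N^{-s/d}=O(\varepsilon_N)\qquad\text{and}\qquad\sum_{N\ge1}\frac1N\left(\frac{N^{-\sigma_p/d}}{\varepsilon_N}\right)^{p\gamma_p/(2s)}<\infty. \tag{3}$$
*If one piece is a ball whose closure lies in the open cube, the same statement holds for $\tilde e_N$.*

*Proof Sketch.* Let $R\asymp N^{1/d}$ be the frequency cutoff. At scale $1/\kappa$, an edge carries about $\kappa^{d-1}$ features, each with a fraction $\sqrt{\kappa/R}$ of its norm above the cutoff. Absorbing them means turning $\kappa^{d-1}$ planes through that angle. The angles sum to $(\kappa^{2d-1}/R)^{1/2}$, and their squares sum to $\kappa^d/R$. A flow pays the first cost, and an element of the group pays the second. The finer features leave an error $R^{-1/2}\kappa^{-s}$, and (3) says that the costs are summable over dyadic $R$. See Appendix B. ∎

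**When PCA is out of reach.** In one dimension, rank-2 flows attain the PCA rate for every $s$. For $d\ge2$, they attain it exactly when $s<\frac{2d-1}{4d-4}$, and the full group does so exactly when $s<\frac d{2d-2}$. For images these thresholds are $\frac34$ and $1$. With a spherical edge, sorting the learned functions by variance does not help.

This also bears on the variational principle of [12, Theorem 2]. By Theorem 1, its optimal value is the PCA value. By (1) and (2), a maximizer would match PCA at every $N$. For $s\ge\frac d{2d-2}$, therefore, no maximizer exists.

**Analytic signals with a jump.** The first experiment of [12] uses signals that are analytic apart from one jump. We model this situation by moving the jump to the periodic boundary and taking
$$X=\sum_{n\ge0}a^n\xi_n\psi_n,\qquad0<a<1. \tag{4}$$
Here $\psi_n$ are the orthonormal Legendre polynomials on $[0,1]$, and the $\xi_n$ are centered, uncorrelated, and of unit variance. The PCA error is $\asymp a^N$.

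**Theorem 3 (Limits of Gibbs Removal).** *For the data (4), let $p\in\{1,2\}$ and let $\rho(N)>0$ be nondecreasing. Some $Q\in\mathcal G_p$ satisfies $e_N(Q)=O(e^{-\rho(N)})$ if and only if*
$$\sum_{N\ge1}\frac1N\left(\frac{\rho(N)}{\sqrt N}\right)^p<\infty.$$

Appendix C gives the proof. A single rank-2 flow can thus converge faster than every power of $N$, while no element of $\mathcal{SO}(HS)$ reaches $e^{-c\sqrt N}$.

## 6 Algorithmic Consequences

The implementation in [12] composes $L$ Cayley steps of rank $r$, which in function space gives $\operatorname{rank}(Q-I)\le rL$. We now fix $N$ and ask what such a budget buys.

**Theorem 4 (Error Under a Budget).** *Let $d\ge2$ and let the data be piecewise $s$-smooth. Uniformly in $N,m,\ell\ge1$,*
$$\inf_{Q\in\mathcal G_2,\ \operatorname{rank}(Q-I)\le m}e_N(Q)\ \asymp\ N^{-s/d}+N^{-1/(2d)}\,m^{-s/(d-1)},$$
$$\inf_{\text{rank-2 flows of length}\,\le\,\ell}e_N(Q(1))\ \asymp\ N^{-s/d}+N^{-\sigma_1/d}\,\ell^{-2s/(2d-1)}.$$
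*For even $r$, the first formula also holds over products of $L$ Cayley steps of rank at most $r$, with $m=rL$.*

Appendix D gives the proof.

**Fixed budgets.** With $r$ and $L$ fixed, every learned basis converges no faster than the Fourier rate $N^{-1/(2d)}$. The best possible improvement in the constant is of order $(rL)^{s/(d-1)}$.

**Growing budgets.** To come within a constant of $N$-term PCA, a total rank of order
$$N^{(1-\frac1d)(1-\frac1{2s})}$$
is necessary and sufficient. This is $N^{1/3}$ for Matérn-3/2 images. So little rank is needed because the reference already handles the interior of each piece, and the rotation only has to repair the edges.

## 7 Conclusions, Limitations, & Future Work

Rotating the Fourier basis can improve its convergence rate substantially. The size of the improvement depends on whether the rotation angles are summable or only square-summable, a distinction that density does not detect.

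Our results concern expressiveness under exact inner products, and do not address quadrature error or training. The lower bounds hold for every architecture. The upper bounds use arbitrary square-integrable fields, and we do not bound the size of a network that represents them. It remains open to find a version of Theorem 1 for rank-2 flows and general data, and to treat edges whose position varies between samples.

## Appendix A: Proof of Theorem 1

We begin with two lemmas used throughout. The first collects standard facts and extends the concatenation argument of [12] to infinitely many planes.

**Lemma 5.**

*(a) $\mathcal G_2$ is the identity component of the group of orthogonal operators with $\|Q-I\|_2<\infty$. It contains every such $Q$ with $\|Q-I\|<2$.*

*(b) A rank-$r$ flow of length $\ell$ ends at some $Q\in\mathcal G_2$ with $\|Q-I\|_1\le2\ell$.*

*(c) If $K$ is skew-adjoint and trace class, a rank-2 flow of length $\frac12\|K\|_1$ ends at $e^K$. Moreover, $\mathcal G_1=\{Q\in\mathcal G_2:\|Q-I\|_1<\infty\}$.*

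*Proof.* (a) The spectral theorem splits $H$ into $\ker(Q-I)$, $\ker(Q+I)$, and planes rotated by angles in $(0,\pi)$. If $\dim\ker(Q+I)$ is even, then $Q=e^K$ with $K$ skew-adjoint and $\|K\|_p\le\frac\pi2\|Q-I\|_p$. This parity is locally constant, because nonreal eigenvalues come in conjugate pairs. Conversely, $e^{tK}$ joins $I$ to $e^K$.

(b) Use (a) and $Q(1)-I=\int_0^1K(t)Q(t)\,dt$.

(c) Write $K=\sum_n\theta_nK_n$, where the $K_n$ generate unit-speed rotations in mutually orthogonal planes and $\sum\theta_n=\frac12\|K\|_1$. Split $[0,1]$ into consecutive intervals with lengths proportional to the summable sequence $\theta_n(\sum_{k\ge n}\theta_k)^{-1/2}$. On the $n$th interval, use $K_n$ times a tent function of area $\theta_n$. If there are infinitely many tents, their heights tend to zero, so the generator is continuous. The $K_n$ commute, so the endpoint is $e^K$. The last claim follows from (b) and the logarithm in (a). ∎

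Let $\Pi_1,\Pi_2,\dots$ be mutually orthogonal finite-rank projections summing to $I$. Put $\Pi_{>j}=\sum_{k>j}\Pi_k$ and
$$[T]_p=\Big(\sum_{j,k}\|\Pi_jT\Pi_k\|_p^p\Big)^{1/p},\qquad p\in\{1,2\}.$$
Then $[T]_2=\|T\|_2$ and $[T]_1\ge\|T\|_1$. Both norms are complete, submultiplicative, and invariant under adjoints.

**Lemma 6 (Orthogonalization).** *If $[T]_p<\infty$, there are $Q\in\mathcal G_p$ and $j_0$ such that*
$$\|\Pi_{>j}Q^*f\|\le2\,\|\Pi_{>j}(I+T)f\|\qquad\text{for all }f\in H,\ j\ge j_0.$$

*Proof.* Replacing $T$ by $\Pi_{>j_0}T$ leaves the right side unchanged and makes $[T]_p$ as small as we wish. Put $G=(I+T)(I+T)^*-I$, and assume $g:=[G]_p\le\frac18$. The linear map
$$\mathcal U(S)=\sum_{j<k}\Pi_jS\Pi_k+\tfrac12\sum_j\Pi_jS\Pi_j$$
does not increase $[\cdot]_p$, and $\mathcal U(S)+\mathcal U(S)^*=S$ for self-adjoint $S$.

The map $Y\mapsto\mathcal U(G-YY^*)$ sends the ball $[Y]_p\le2g$ into itself with Lipschitz constant at most $4g$. Its fixed point satisfies $Y+Y^*+YY^*=G$, that is,
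$$(I+Y)(I+Y)^*=(I+T)(I+T)^*.$$
Hence $Q^*:=(I+Y)^{-1}(I+T)$ is orthogonal. It is close to $I$ in $[\cdot]_p$, so $Q\in\mathcal G_p$ by Lemma 5.

Since $Y$ is block upper triangular, $\Pi_{>j}(I+Y)^{-1}=\Pi_{>j}(I+Y)^{-1}\Pi_{>j}$. The claim follows from $\|(I+Y)^{-1}\|\le2$. ∎

*Proof of Theorem 1.* Completing the square gives
$$\tau_i=\min_{u\in H}\ \|u-\varphi_i\|^2+w_i\langle u,Cu\rangle,$$
with minimizer $u_i=(I+w_iC)^{-1}\varphi_i$. Taking $u=Q\varphi_i$ yields $\sum\tau_i\le\|Q-I\|_2^2+J_w(Q)$. This settles the divergent case.

If $\sum\tau_i<\infty$, then $T=\sum_i\varphi_i\otimes(u_i-\varphi_i)$ is Hilbert–Schmidt. Apply Lemma 6 with $\Pi_i=\varphi_i\otimes\varphi_i$ and $f=X$. We obtain $Q\in\mathcal G_2$ with
$$e_N(Q)^2\le4\sum_{i>N}\langle u_i,Cu_i\rangle$$
for large $N$. Since $\sum w_i\langle u_i,Cu_i\rangle\le\sum\tau_i$, identity (2) gives $J_w(Q)<\infty$.

Choose $V\in SO(M)$, extended by the identity, that diagonalizes the compression of $Q^*CQ$ to the first $M$ reference functions in decreasing order. By the min–max principle,
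$$J_w(QV)\le\sum_{i\le M}w_i\lambda_i+\sum_{i>M}w_i\langle Q\varphi_i,CQ\varphi_i\rangle.$$
Letting $M\to\infty$ gives $\inf J_w\le\sum w_i\lambda_i$. The reverse inequality follows from (1) and (2). ∎

## Appendix B: Proof of Theorem 2

The variables $R$ and $\kappa$ range over $1,2,4,\dots$. Let $F_R$ project onto the frequencies $|k|<R$, and let $N_R\asymp R^d$ be its rank. We use Lemma 6 with the blocks $\Delta_1=F_1$ and $\Delta_R=F_R-F_{R/2}$ for $R\ge2$. With $|f|_*:=\sum_R\|\Delta_Rf\|$, we have $[u\otimes v]_1=|u|_*|v|_*$.

Since $\mathcal H$ is dense in $H$, the operator $C^{1/2}$ is injective. By the closed graph theorem, it is an isomorphism from $H$ onto $\mathcal H$.

We will use a dyadic form of (3). Take any integers $N(R)\asymp R^d$ and reals $\kappa(R)>0$ with $\varepsilon_{N(R)}\asymp R^{-1/2}\kappa(R)^{-s}$. By Cauchy condensation, the series in (3) converges if and only if
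$$\sum_R\big(\kappa(R)^{\gamma_p}/R\big)^{p/2}<\infty. \tag{5}$$

### B.1 Splitting off the edges

**Lemma 7.** *There are functions $b_\alpha,v_\alpha\in H$ with $f=\sum_\alpha\langle v_\alpha,f\rangle b_\alpha$ for all $f\in H$. Each index has a dyadic scale $\kappa_\alpha$ and is labelled edge or interior, and the following hold.*

*(a) At scale $\kappa$ there are $O(\kappa^{d-1})$ edge indices and $O(\kappa^d)$ interior indices.*

*(b) We have $\sum_\alpha\langle v_\alpha,f\rangle^2\lesssim\|f\|^2$, $\ \sum_\alpha\kappa_\alpha^{2\nu}\langle v_\alpha,f\rangle^2\lesssim\|f\|_{\mathcal H}^2$, and $|v_\alpha|_*\lesssim1$.*

*(c) For all coefficients $c_\alpha$, $\ \|F_R^\perp\sum_{\kappa_\alpha=\kappa}c_\alpha b_\alpha\|^2\lesssim(\kappa/R)\sum c_\alpha^2$.*

*(d) For interior indices, $\|F_R^\perp b_\alpha\|\lesssim\min(1,\kappa_\alpha/R)^\nu$.*

*Proof.* We use two published results.

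- A bounded Lipschitz domain $\Omega$ has a linear extension operator $\mathcal E$ that is bounded from $H^u(\Omega)$ to $H^u(\mathbb R^d)$ for every real $u$, where $H^u(\Omega)$ is the space of restrictions [17].
- There is an inhomogeneous orthonormal wavelet basis $\{\eta\}$ of $L^2(\mathbb R^d)$, of class $C^M$ with $M>\nu$, in which a wavelet of scale $\kappa\ge1$ is supported in a closed cube of side $O(1/\kappa)$ and has derivatives of order $j\le M$ of size $O(\kappa^{d/2+j})$. It satisfies $\|g\|_{H^u}^2\asymp\sum_\eta\kappa_\eta^{2u}\langle\eta,g\rangle^2$ for $|u|\le\nu$ [15].

Let $\alpha$ range over the pairs of a piece $\Omega$ and a wavelet $\eta$ whose cube meets $\Omega$. Define
$$b_\alpha=1_\Omega\,\eta,\qquad\langle v_\alpha,f\rangle=\langle\eta,\mathcal E(f|_\Omega)\rangle.$$
Call $\alpha$ an edge index if the cube meets $\partial\Omega$. Expanding each $\mathcal E(f|_\Omega)$ in wavelets gives the expansion of $f$ and the first two bounds in (b). Part (a) holds because the boundaries are Lipschitz.

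For a unit vector $f\in\Delta_RH$,
$$|\langle v_\alpha,f\rangle|\le\|\eta\|_{H^{\mp1}}\|\mathcal E(f|_\Omega)\|_{H^{\pm1}}\lesssim(R/\kappa_\alpha)^{\pm1}.$$
Summing the smaller of the two bounds over $R$ gives $|v_\alpha|_*\lesssim1$.

For (c), regard $b_\alpha$ as periodic. Its supremum is $O(\kappa^{d/2})$ and its total variation is $O(\kappa^{1-d/2})$, so $\|b_\alpha(\cdot+h)-b_\alpha\|^2\lesssim\kappa|h|$. At a fixed scale these differences have boundedly overlapping supports. Thus $g=\sum c_\alpha b_\alpha$ satisfies
$$\|g(\cdot+h)-g\|^2\lesssim\kappa|h|\sum c_\alpha^2.$$
Average over $|h|\le1/R$ and apply Parseval's identity. The average of $|e^{2\pi ik\cdot h}-1|^2$ is bounded below for $|k|\ge R$, which proves (c).

An interior $b_\alpha$ is a periodic $C^M$ function with $H^M$ norm $O(\kappa_\alpha^M)$, which proves (d). ∎

Let $A_\kappa$ and $A'_\kappa$ be the sums of $b_\alpha\otimes v_\alpha$ over the edge and interior indices of scale $\kappa$, respectively. Then $I=\sum_\kappa(A_\kappa+A'_\kappa)$ strongly.

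By (b), $\|F_R^\perp A_\kappa C^{1/2}\|_2^2\lesssim\kappa^{-2\nu}\sum_\alpha\|F_R^\perp b_\alpha\|^2$, summed over the indices of $A_\kappa$, and likewise for $A'_\kappa$. Parts (a), (c), and (d) therefore give
$$\|F_R^\perp A_\kappa C^{1/2}\|_2\lesssim R^{-1/2}\kappa^{-s},\qquad\sum_\kappa\|F_R^\perp A'_\kappa C^{1/2}\|_2\lesssim\sum_\kappa\kappa^{-s}\min(1,\kappa/R)^\nu\lesssim R^{-s}. \tag{6}$$
Part (c) also gives $|F_R^\perp b_\alpha|_*\le\sum_{R'\ge R}\|F_{R'}^\perp b_\alpha\|\lesssim(\kappa_\alpha/R)^{1/2}$. Using (a)–(c), we obtain
$$\|F_R^\perp A_\kappa\|\lesssim(\kappa/R)^{1/2},\qquad[F_R^\perp A_\kappa]_1\lesssim(\kappa^{2d-1}/R)^{1/2}. \tag{7}$$

### B.2 Sufficiency

Assume (3). Define $\kappa(R)$ by $\varepsilon_{N_{2R}}=R^{-1/2}\kappa(R)^{-s}$, so that (5) holds. Let $R_\kappa$ be the least $R$ with $\kappa(R)\ge\kappa$. If there is none, put $R_\kappa=\infty$ and $F_\infty=I$. Set
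$$T=-\sum_\kappa F_{R_\kappa}^\perp A_\kappa.$$
For $p=1$ we bound $T$ by (7). For $p=2$, Lemma 7(b) gives $\|T\|_2^2\lesssim\sum_{\alpha\text{ edge}}\|F^\perp_{R_{\kappa_\alpha}}b_\alpha\|^2$. In both cases,
$$[T]_p^p\lesssim\sum_\kappa(\kappa^{\gamma_p}/R_\kappa)^{p/2}\le\sum_R\sum_{\kappa\le\kappa(R)}(\kappa^{\gamma_p}/R)^{p/2}<\infty$$
by (5), since the inner sums are geometric.

Next,
$$F_R^\perp(I+T)=\sum_\kappa F_R^\perp A'_\kappa+\sum_\kappa F_{R_\kappa}F_R^\perp A_\kappa.$$
In the second sum, the terms with $\kappa\le\kappa(R)$ vanish because $R_\kappa\le R$. By (6) and the first condition in (3),
$$\|F_R^\perp(I+T)C^{1/2}\|_2\lesssim R^{-s}+R^{-1/2}\kappa(R)^{-s}=O(\varepsilon_{N_{2R}}).$$
Lemma 6 provides $Q\in\mathcal G_p$ with $e_{N_R}(Q)=O(\varepsilon_{N_{2R}})$. Monotonicity gives $e_N(Q)=O(\varepsilon_N)$ for $N_R\le N\le N_{2R}$, and hence for all $N$.

### B.3 Necessity

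We treat both errors together. For $e_N$, let $\zeta$ be multiplication by $x_1$. For $\tilde e_N$, let $\zeta$ be multiplication by the indicator of the ball, and read $\tilde e_N$ for $e_N$ below. In both cases $\|\zeta\|\le1$. The multiplier is smooth on each piece, so
$$\|\zeta h\|_{\mathcal H}\lesssim\kappa^\nu\|h\|\qquad\text{for }h\in\Delta_\kappa H. \tag{8}$$

**Lemma 8.** *There are $c_0,R_0>0$ with the following property. Let $R\ge R_0$, $\kappa\le R/4$, and $N\le c_0R^d$, and let $Q$ be orthogonal with $e_N(Q)\le c_0R^{-1/2}\kappa^{-s}$. Then, for some projection $D\le\Delta_{2R}$, the block $B=D(Q^*-I)\zeta\Delta_\kappa$ satisfies*
$$\|B\|_p\gtrsim(\kappa^{\gamma_p}/R)^{1/2}\quad(p=1,2),\qquad\operatorname{rank}B\gtrsim\kappa^{d-1}.$$

*Proof.* Let $\Lambda\subset\mathbb Z^d$ contain the frequencies of the reference functions with the $N$ retained indices, so $|\Lambda|\le2^dN$. Let $D$ project onto the frequencies $R\le|k|<2R$ outside $\Lambda$. Then $\|DQ^*C^{1/2}\|_2\le e_N(Q)$. We claim that $Z=D\zeta\Delta_\kappa$ satisfies
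$$\|Z\|^2\lesssim\kappa/R,\qquad\|Z\|_2^2\gtrsim\kappa^d/R, \tag{9}$$
with constants independent of $c_0$ once $c_0$ is small.

For a unit vector $h\in\Delta_\kappa H$, Lemma 7(b), Lemma 7(c), and (8) give
$$\|F_R^\perp\zeta h\|\lesssim\sum_{\kappa'}(\kappa'/R)^{1/2}\min(1,\kappa/\kappa')^\nu\lesssim(\kappa/R)^{1/2}.$$
This is the first bound.

For the second, let $\mathcal A=\{k\in\mathbb Z^d:\frac54R\le|k|\le\frac74R\}$, and let $n$ range over the $\asymp\kappa^d$ frequencies of $\Delta_\kappa$. Then
$$\|Z\|_2^2\ge\sum_n\ \sum_{k\in\mathcal A,\ k+n\notin\Lambda}|\hat\zeta(k)|^2,$$
and it suffices to show that each inner sum is $\gtrsim1/R$.

- For $\zeta=x_1$, a small $c_0$ ensures $N\le N_R$, so no term is excluded. The values $|\hat\zeta(j,0,\dots,0)|=1/(2\pi|j|)$ give the bound.
- For a ball of radius $r_0<\frac12$, the Bessel function asymptotics give
$$|\hat\zeta(k)|=c\,|k|^{-(d+1)/2}\Big(\big|\cos\big(2\pi r_0|k|-\tfrac{(d+1)\pi}4\big)\big|+O(1/|k|)\Big).$$
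In the cone $k_1\ge|k|/2$, increasing $k_1$ by one advances the phase by an amount in $[\pi r_0,2\pi r_0]\subset(0,\pi)$. One of the two cosines is therefore bounded away from zero. For large $R$, it follows that $\gtrsim R^d$ points of $\mathcal A$ have $|\hat\zeta(k)|^2\gtrsim R^{-d-1}$. At most $2^dc_0R^d$ are excluded, which is less than half of them when $c_0$ is small.

This proves (9). Now $Z+B=DQ^*\zeta\Delta_\kappa$, so (8) gives
$$\|Z+B\|_2\le e_N(Q)\,\|C^{-1/2}\zeta\Delta_\kappa\|\lesssim c_0(\kappa^d/R)^{1/2}.$$
For small $c_0$, this is at most $\frac12\|Z\|_2$. The triangle inequality, trace duality, and the Eckart–Young theorem then give, respectively,
$$\|B\|_2\ge\tfrac12\|Z\|_2,\qquad\|B\|_1\|Z\|\ge|\operatorname{tr}Z^*B|\ge\tfrac12\|Z\|_2^2,\qquad\operatorname{rank}(B)\,\|Z\|^2\ge\tfrac34\|Z\|_2^2.$$
Substituting (9) finishes the proof. ∎

We also need the pinching inequality. If $\{D_i\}$ and $\{E_i\}$ are each families of mutually orthogonal projections, then
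$$\sum_i\|D_iSE_i\|_p^p\le\|S\|_p^p. \tag{10}$$
It follows by averaging $(\sum\pm D_i)S(\sum\pm E_i)$ over a common choice of random signs.

Let $Q\in\mathcal G_p$. It suffices to prove (3) for $\varepsilon_N=e_N(Q)$, and the first condition follows from (1). For large $R$, put $N(R)=\lfloor c_0R^d\rfloor$ and define $\kappa(R)$ by
$$e_{N(R)}(Q)=c_0R^{-1/2}\kappa(R)^{-s}.$$
By (1), $\kappa(R)\lesssim R^{1-1/(2s)}$, so $\kappa(R)\le R/4$ for large $R$.

We verify (5). The terms with $\kappa(R)<1$ have a finite sum. For the others, round $\kappa(R)$ down to a dyadic $\kappa$, and for each resulting value keep only the smallest $R$. The discarded terms with that value form part of a geometric series, so their sum is at most a constant times the retained term.

The retained pairs $(\kappa_i,R_i)$ have distinct scales and distinct cutoffs. Lemma 8 and (10) give
$$\sum_i(\kappa_i^{\gamma_p}/R_i)^{p/2}\lesssim\|(Q^*-I)\zeta\|_p^p<\infty.$$
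This proves (5) and completes the proof of Theorem 2. ∎

## Appendix C: Proof of Theorem 3

We keep the notation $F_R$, $\Delta_R$, and $|\cdot|_*$, now with $N_R=2R-1$. The series in the theorem converges if and only if $\sum_R(\rho(R)/\sqrt R)^p<\infty$.

For a polynomial $f$ of degree at most $n\ge1$, put $\delta_j(f)=f^{(j)}(1)-f^{(j)}(0)$. Integration by parts and Markov's inequality $\|f'\|_\infty\le2n^2\|f\|_\infty$ give
$$\hat f(k)=-\sum_{j\ge0}\frac{\delta_j(f)}{(2\pi ik)^{j+1}}\quad(k\ne0),\qquad|\delta_j(f)|\le2(2n^2)^j\|f\|_\infty. \tag{11}$$
Since $\|\psi_n\|_\infty=\psi_n(1)=\sqrt{2n+1}$, we also have $\|f\|_\infty\le(n+1)\|f\|$.

**Necessity.** Let $f_\kappa$ be the normalized sum of the $\psi_n$ with $n$ odd and $\kappa\le n<2\kappa$. These functions are orthonormal, and
$$\delta_0(f_\kappa)\ge2\kappa,\qquad|\delta_j(f_\kappa)|\le4\kappa(8\kappa^2)^j,\qquad\|C^{-1/2}f_\kappa\|\le a^{-2\kappa}.$$
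For $|k|\ge8\kappa^2$, (11) gives
$$2\pi|k|\,|\hat f_\kappa(k)|\ge2\kappa-\frac{4\kappa}{2\pi-1}\ge\kappa.$$
Hence $\|\Delta_{2R}f_\kappa\|\gtrsim\kappa/\sqrt R$ whenever $R\ge8\kappa^2$.

Suppose $Q\in\mathcal G_p$ and $e_N(Q)=O(e^{-\rho(N)})$. The cutoffs with $\rho(R)\le2\log R$ contribute a finite sum. For each remaining large $R$, take the largest dyadic $\kappa$ with $8\kappa^2\le R$ and $a^{-2\kappa}\le e^{\rho(R)/2}$. Then $\kappa\asymp\min(\rho(R),\sqrt R)$, and
$$\|\Delta_{2R}Q^*f_\kappa\|\le a^{-2\kappa}e_{N_R}(Q)=O(e^{-\rho(R)/2})=O(1/R).$$
It follows that $\|\Delta_{2R}(Q^*-I)f_\kappa\|\gtrsim\kappa/\sqrt R$ for large $R$.

As in Appendix B.3, keep the smallest $R$ for each $\kappa$, and apply (10) with the projections $\Delta_{2R}$ and $f_\kappa\otimes f_\kappa$. We get $\sum_R\min(1,\rho(R)/\sqrt R)^p<\infty$, which implies the required convergence.

**Sufficiency.** We first represent the functionals $\delta_j$. Let $f$ have degree at most $n$. By Markov's inequality, there is an interval $\mathcal I$ of length $1/(4n^2)$ on which $f$ has constant sign and $|f|\ge\frac12\|f\|_\infty$. The bound $|\hat1_{\mathcal I}(k)|\le\min(|\mathcal I|,1/|k|)$ gives $|1_{\mathcal I}|_*\lesssim|\mathcal I|^{1/2}$. Therefore
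$$\|f\|_\infty\le\frac{2|\langle f,1_{\mathcal I}\rangle|}{|\mathcal I|}\lesssim n\sup_R\|\Delta_Rf\|.$$
The dual of the $c_0$-sum of the spaces $\Delta_RH$ is their $\ell^1$-sum. By (11) and the Hahn–Banach theorem, there are $v_{n,j}\in H$ with
$$\langle v_{n,j},f\rangle=\delta_j(f)\ \text{ whenever }\deg f\le n,\qquad|v_{n,j}|_*\lesssim n(2n^2)^j.$$

Assume the series converges, and put $n(R)=\lceil\rho(4R)/\log(1/a)\rceil$. Then $\sum_R(n(R)/\sqrt R)^p<\infty$, so $2n(R)^2\le R$ for all $R\ge R_1$, for some $R_1$.

Let $\beta_{R,j}\in\Delta_{2R}H$ be the real function with Fourier coefficients $(2\pi ik)^{-j-1}$ for $R\le|k|<2R$. Its norm is at most $\sqrt{2R}\,(2\pi R)^{-j-1}$. Define
$$T_R=\sum_{j\le n(R)}\beta_{R,j}\otimes v_{n(R),j},\qquad T=\sum_{R\ge R_1}T_R.$$
Summing a geometric series gives $[T_R]_2\le[T_R]_1\lesssim n(R)/\sqrt R$. The $T_R$ occupy different block rows, so $[T]_p^p=\sum_R[T_R]_p^p<\infty$.

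By (11), $\Delta_{2R}(I+T)$ annihilates the polynomials of degree at most $n(R)$ when $R\ge R_1$. Since $n(R)$ is nondecreasing, so does $F_R^\perp(I+T)$. Thus
$$\|F_R^\perp(I+T)C^{1/2}\|_2=O(a^{n(R)})=O(e^{-\rho(4R)}).$$
Lemma 6 gives $Q\in\mathcal G_p$ with the same bound on $e_{N_R}(Q)$. For $N_R\le N\le N_{2R}<4R$, monotonicity yields $e_N(Q)=O(e^{-\rho(N)})$. ∎

## Appendix D: Proof of Theorem 4

For $R\asymp N^{1/d}$, put $\kappa_*=m^{1/(d-1)}$ under the rank budget and $\kappa_*=(\ell^2R)^{1/(2d-1)}$ under the length budget. Both claims say that the optimal error is $\asymp R^{-s}+R^{-1/2}\kappa_*^{-s}$.

**Lower bound.** The term $R^{-s}$ comes from (1). Take the least $R\ge R_0$ with $N\le c_0R^d$, and a dyadic $\kappa\in[M\kappa_*,2M\kappa_*)$, where $M$ is a large constant.

If $\kappa>R/4$, the second term is $O(R^{-s})$ and there is nothing more to prove. Otherwise, suppose $e_N(Q)\le c_0R^{-1/2}\kappa^{-s}$. Lemma 8 gives $\operatorname{rank}(Q-I)\gtrsim M^{d-1}m$ under the rank budget, and $\|Q-I\|_1\gtrsim M^{d-1/2}\ell$ under the length budget. For large $M$ this exceeds the budget, by Lemma 5(b) in the second case. Hence $e_N(Q)\gtrsim R^{-1/2}\kappa_*^{-s}$.

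**Upper bound.** Take the largest $R$ with $N_R\le N$. Put $\kappa_0=c\min(\kappa_*,R)$ and
$$T=-F_R^\perp\sum_{\kappa\le\kappa_0}A_\kappa.$$
For a small constant $c$, Lemma 7(a) and (7) give $\|T\|\le\frac12$. They also give $\operatorname{rank}T\le m/2$ under the rank budget, and $\|T\|_1\le\ell/2$ under the length budget. By (6),
$$\|F_R^\perp(I+T)C^{1/2}\|_2\lesssim R^{-s}+R^{-1/2}\kappa_0^{-s}\lesssim R^{-s}+R^{-1/2}\kappa_*^{-s}. \tag{12}$$

The subspace $W=(I+T)^{-1}F_RH$ has dimension $N_R$, and every $f\in H$ satisfies
$$\operatorname{dist}(f,W)\le\|(I+T)^{-1}F_R^\perp(I+T)f\|\le2\|F_R^\perp(I+T)f\|. \tag{13}$$
On $W$ we have $F_R^\perp=-T$. The sines of the principal angles $\theta_n$ between $W$ and $F_RH$ are therefore the singular values of $T|_W$. At most $\operatorname{rank}T$ of these angles are nonzero, and $\sum\theta_n\le\frac\pi2\|T\|_1$.

Let $Q$ be the direct rotation from $F_RH$ to $W$ [7], which turns mutually orthogonal planes through the angles $\theta_n$. Then $\operatorname{rank}(Q-I)\le2\operatorname{rank}T$. By Lemma 5(c), a rank-2 flow of length $\sum\theta_n$ ends at $Q$. Thus $Q$ meets the budget. Since $e_N(Q)^2\le\mathbb E\operatorname{dist}(X,W)^2$, the upper bound follows from (12) and (13).

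Finally, a planar rotation through $\theta<\pi$ is the Cayley transform of a rank-2 generator. When $m=rL$, there are at most $rL/2$ planes, and grouping them $r/2$ at a time writes $Q$ as a product of $L$ Cayley steps of rank at most $r$. Every such product has $\operatorname{rank}(Q-I)\le rL$, so the lower bound applies as well. ∎
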